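# Expectile confidence regions: The exact range of dimensions for log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascos and Ochoa use a sample expectile region as a confidence region for a multivariate mean. Its level is computed under normality from the sample size $n$, the dimension $d$ and the confidence level. We study how far normality can be relaxed. For a fixed confidence level and all large $n$, the largest coverage error over log-concave distributions lies between constant multiples of $\delta$ and $\delta\log^5(e/\delta)$, where $\delta=\min\{1,d^{-1/2}+d^{3/2}/n\}$. The region is therefore asymptotically valid, uniformly over this class, if and only if $d\to\infty$ and $d=o(n^{2/3})$. When $n\to\infty$ first, the largest error has exact order $d^{-1/2}$, and no level chosen independently of the data improves that order. We also find all limit coverages that can occur under a finite nonsingular covariance matrix.

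*AMS subject classifications:* 62H15, 60F05, 52A23

*Keywords:* Centroid body, Confidence region, Data depth, Expectile, Log-concave distribution

## 1. Introduction

The expectiles of Newey and Powell [20] give rise to a nested family of multivariate central regions, considered by Eilers [9], Giorgi and McNeil [10], and Daouia and Paindaveine [8]. These regions shrink to the mean, which suggests using them for inference about it. A test based on the sample expectile depth of a hypothesized mean is suggested in [8, Sec. 5.1], where its properties are left aside. Cascos and Ochoa [4, Sec. 5.2] add the corresponding confidence region to their BExPlot. They give a formula for its level in any dimension, derived under normality, and use it for $d\le2$.

This region measures spread by absolute deviations, whereas the fluctuations of the sample mean are governed by the covariance matrix. Its coverage thus depends on the population even as $n\to\infty$. We show that, for log-concave data, high dimension removes this dependence, and we find the range of dimensions in which the level of [4] is correct.

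The closest earlier results are of two kinds. The condition $d=o(n^{2/3})$ appears in chi-squared approximations of parametric likelihood ratio tests, see Portnoy [23] and He et al. [11]. For empirical likelihood, growing dimensions were studied by Hjort et al. [12] and Chen et al. [5], the latter reaching $d=o(n^{1/2})$ under moment and model assumptions. Unlike the expectile statistic, these statistics are already asymptotically pivotal in fixed dimension.

On the other hand, most univariate projections of a high-dimensional log-concave vector are nearly normal, see Anttila et al. [1] and Klartag [14]. Bobkov et al. [2] obtained errors of order $1/d$, up to logarithms, through second-order concentration on the sphere, and our Lemma 2 is in that spirit. Statements about most projections do not suffice here, because the depth is a minimum over all projections and is attained in a direction that depends on the sample.

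Our contributions are: (i) the exact set of limit coverages under a finite nonsingular covariance matrix; (ii) the exact order $d^{-1/2}$ of the worst limit error for log-concave data, with a lower bound valid for every deterministic level; (iii) upper and lower bounds on the worst error at sample size $n$ for such data, which match up to logarithms and give the exact range of dimensions; (iv) examples showing that light tails and a constant norm cannot replace log-concavity.

Section 2 describes the region and its limit coverage. Section 3 contains the main results, Section 4 the examples, and Section 5 a summary. Appendix A collects auxiliary results, and the propositions are proved in Appendix B.

## 2. Expectile confidence regions

A confidence level $\beta\in(0,1)$ is fixed throughout. The letters $c,C$ denote positive constants that depend at most on $\beta$ and may change from line to line. We write $|x|$ for the Euclidean norm, $\hat x=x/|x|$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The vector $G$ is standard normal in $\mathbb R^d$, and $Z$ is standard normal in $\mathbb R$ with cdf $\Phi$. Finally, $F$ is the cdf of $|G|$, $q=F^{-1}(\beta)$, and $\kappa=\sqrt{\pi/2}$.

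### 2.1. The normal calibration

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ with finite nonsingular covariance matrix. For $0<\alpha\le1/2$, the sample expectile region $\mathrm{ED}_n^\alpha$ consists of the points $y$ such that, for every $u$, $\langle u,y\rangle$ does not exceed the $(1-\alpha)$-expectile of the numbers $\langle u,X_i\rangle$. With $\rho=1-2\alpha$, the first order condition for expectiles gives

$$
y\in \mathrm{ED}_n^\alpha\iff \sum_i\langle u,X_i-y\rangle\le\rho\sum_i|\langle u,X_i-y\rangle|\quad\text{for all }u\in\mathbb R^d. \tag{1}
$$

The level $\alpha(\beta,n,d)$ of [4] is the one at which the expectile of $Z$ equals $-r$, where $r=q/\sqrt n$. Equivalently,

$$
\rho=\frac{r}{\mathrm E|Z+r|}. \tag{2}
$$

Let $\mathrm{CP}_n(X)=\Pr(\mathrm EX\in\mathrm{ED}_n^{\alpha(\beta,n,d)})$ be the coverage probability. It is affine invariant, so we always take $X$ *isotropic*, that is, with mean zero and identity covariance matrix. Put

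$$
W=\frac1{\sqrt n}\sum_iX_i,\qquad h(u)=\kappa\,\mathrm E|\langle u,X\rangle|,\qquad h_n(u)=\frac\kappa n\sum_i|\langle u,X_i\rangle|,\qquad t=\frac{\rho\sqrt n}{\kappa}.
$$

Let $\Gamma$ and $\Gamma_n$ be the convex sets with support functions $h$ and $h_n$. They are centroid bodies, see [19], scaled so that $\Gamma$ is the unit ball for normal data. By (1),

$$
0\in\mathrm{ED}_n^\alpha\iff W\in t\,\Gamma_n. \tag{3}
$$

The even convex function $y\mapsto\kappa\mathrm E|Z+y|$ equals one at zero and has second derivative at most one. Hence

$$
1\le\kappa\mathrm E|Z+y|\le1+y^2/2,\qquad\text{and, at level (2),}\qquad 0\le q-t\le \frac{q^3}{2n}. \tag{4}
$$

### 2.2. Limit coverage

**Proposition 1.** *For every isotropic $X$ in $\mathbb R^d$, the limit $\mathrm{CP}_\infty(X)=\lim_n\mathrm{CP}_n(X)$ exists, and*

$$
\mathrm{CP}_\infty(X)=\Pr(G\in q\Gamma)\le F\left(q\,\frac{\mathrm E|X|}{\mathrm E|G|}\right), \tag{5}
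$$

*with equality for spherically symmetric $X$. The set of all limit coverages in dimension $d$ is the interval $\big(0,F(q\sqrt d/\mathrm E|G|)\big]$.*

The proof is in Appendix B.1. For the BExPlot, where $d=2$, this interval is $\big(0,1-(1-\beta)^{4/\pi}\big]$. A nominal 95% region can thus have any positive limit coverage up to about 97.8%.

## 3. Log-concave data

Let $\mathcal L_d$ be the class of isotropic random vectors in $\mathbb R^d$ with a log-concave density. Up to affine maps, it includes the normal distribution, the uniform distribution on any convex body, and products of exponential distributions. No symmetry or independence of coordinates is assumed.

### 3.1. The large-sample error

**Proposition 2.** *The following hold for every $d\ge1$.*

*(i) The level (2) satisfies*

$$
\frac c{\sqrt d}\le\sup_{X\in\mathcal L_d}|\mathrm{CP}_\infty(X)-\beta|\le\frac C{\sqrt d}.
$$

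*(ii) Every deterministic sequence of levels $\alpha_n\in(0,1/2]$ satisfies*

$$
\liminf_{n\to\infty}\ \sup_{X\in\mathcal L_d}\big|\Pr(0\in\mathrm{ED}_n^{\alpha_n})-\beta\big|\ge\frac c{\sqrt d}.
$$

The proof is in Appendix B.2.

**Remark 1.** The upper bound uses the thin-shell theorem of Klartag and Lehec [16], and it implies the thin-shell bound in return. Indeed, if $\mathrm{CP}_\infty(X)\ge\beta-C/\sqrt d$ and $d$ is large, then (5) and (A6) below give $\mathrm E|X|/\mathrm E|G|\ge1-C/d$. It follows that $\operatorname{Var}|X|=d-(\mathrm E|X|)^2\le C$.

### 3.2. The finite-sample error

Define

$$
\Delta_{n,d}=\sup_{X\in\mathcal L_d}|\mathrm{CP}_n(X)-\beta|,\qquad \delta=\min\left\{1,\ \frac1{\sqrt d}+\frac{d^{3/2}}n\right\}.
$$

**Proposition 3.** *There is $n_0=n_0(\beta)$ such that, for all $n\ge n_0$ and $d\ge1$,*

$$
c\,\delta\le\Delta_{n,d}\le C\,\delta\log^5(e/\delta).
$$

*In particular, if $n\to\infty$ and $d=d(n)$, then*

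$$
\Delta_{n,d}\to0\iff d\to\infty\ \text{ and }\ d=o(n^{2/3}).
$$

The upper bound is proved in Appendix B.3 and the lower bound in Appendix B.4. Neither uses [16]. The lower bound comes from undercoverage, under either the normal distribution or the spherical Laplace distribution of Section 4.1.

Since $\delta\ge n^{-1/4}$, the worst error is at least $cn^{-1/4}$ in every dimension. This order is reached, up to logarithms, when $d$ is of order $\sqrt n$.

## 4. Examples

### 4.1. Normal scale mixtures

Let $X=RG$, where $R>0$ is independent of $G$ and $\mathrm ER^2=1$. Proposition 1 gives $\mathrm{CP}_\infty(X)=F(q\,\mathrm ER)$. If $R$ is nondegenerate and its law does not depend on $d$, this tends to zero as $d\to\infty$. That is the case for Student distributions with any fixed number of degrees of freedom greater than two.

If instead $(d+1)R^2$ is chi-squared with $d+1$ degrees of freedom, then $X$ has density proportional to $\exp(-\sqrt{d+1}\,|x|)$. This *spherical Laplace* vector belongs to $\mathcal L_d$. Chi distributions have uniformly bounded densities, so their variances are bounded below. Therefore

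$$
1-\mathrm ER\ge\tfrac12\operatorname{Var}R\ge c/d. \tag{6}
$$

For $d=2$ and $\beta=0.95$, the limit coverage is $1-0.05^{8/(3\pi)}\approx0.921$.

### 4.2. Constant norm and light tails

Fix $k\ge2$, let $d=k\ell$, and split the coordinates into $k$ blocks of size $\ell$. Choose a block uniformly at random, and let $X$ be uniform on the sphere of radius $\sqrt d$ in that block. Then $X$ is isotropic, $|X|$ is constant, and $\mathrm Ee^{\langle u,X\rangle}\le e^{k|u|^2/2}$ for all $u$.

Let $G'$ be standard normal in $\mathbb R^\ell$. Here $\Gamma$ is a product of $k$ balls of radius $\sqrt d/(k\mathrm E|G'|)=k^{-1/2}(1+O(1/\ell))$. By (5) and (A6),

$$
\mathrm{CP}_\infty(X)\longrightarrow\Phi\big(\Phi^{-1}(\beta)/\sqrt k\big)^k\qquad(\ell\to\infty).
$$

This is about 0.77 for $k=2$ and $\beta=0.95$, and it tends to zero as $k$ grows. So Proposition 2(i) fails if log-concavity is replaced by a constant norm and uniformly sub-Gaussian projections.

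## 5. Highlights and conclusions

The normal calibration of [4] is asymptotically correct, uniformly over log-concave distributions, exactly when $d\to\infty$ and $d=o(n^{2/3})$. The two restrictions have different causes. The first reflects the dependence of the centroid body on the population, and no deterministic level removes it. The second comes from minimizing over directions in the sample, and it is present even for normal data.

The second restriction is proved only for the level (2). We do not know how far a corrected level could extend the range for log-concave data, nor whether the logarithms in Proposition 3 can be removed.

## Appendix A. Auxiliary results

### A.1. Known results

In (A1)–(A5), $X\in\mathcal L_d$.

**(A1)** The vector $W$ and the orthogonal projections of $X$ are isotropic and log-concave. For unit $u$, $y\geq0$ and $p\ge1$,

$$
\Pr(|\langle u,X\rangle|>y)\le Ce^{-cy},\qquad \|\langle u,X\rangle\|_p\le Cp,\qquad \||X|\|_p\le Cp\sqrt d,
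$$

see [3]. If $d\le3$, the density of $X$ is at most $Ce^{-c|x|}$, and it is at least $c$ on a fixed ball around the origin [13, 18].

**(A2)** For $1\le p\le c\sqrt d$, we have $\||X|^{-1}\|_p\le C/\sqrt d$ (Paouris [22]).

**(A3)** With $\psi^2=C\log(2d)\ge1$, we have $\operatorname{Var}f(X)\le\psi^2\mathrm E|\nabla f(X)|^2$ for locally Lipschitz $f$ (Klartag [15]). In particular, $\operatorname{Var}(|X|^2)\le4\psi^2d$. By tensorization, the same inequality holds for functions of the whole sample. Applying it to $\operatorname{sign}(f-M)|f-M|^{p/2}$, where $M$ is a median of $f$, gives

$$
\|f-\mathrm Ef\|_p\le Cp\psi\,\||\nabla f|\|_p,\qquad p\ge2. \tag{7}
$$

**(A4)** By (A3) and Courtade et al. [7], $W$ and $G$ can be coupled so that $\mathrm E|W-G|^2\le\psi^2d/n$. Moreover, $W$ has a Stein kernel $T=T(W)$ with $\mathrm E\|T-I\|_{HS}^2\le\psi^2d/n$. This is a matrix satisfying $\mathrm E\langle W,\varphi(W)\rangle=\mathrm E\langle T,\nabla\varphi(W)\rangle_{HS}$ for smooth vector fields $\varphi$ with $\varphi(W)$ and $\nabla\varphi(W)$ square integrable.

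**(A5)** $\operatorname{Var}(|X|^2)\le Cd$ (Klartag and Lehec [16]).

**(A6)** The chi density and Stirling's formula give, for all $d$ and $x$,

$$
c\sqrt d\le q\le C\sqrt d,\qquad \sqrt{d-1}\le \mathrm E|G|\le\sqrt d,\qquad F'\le C,\qquad |F(x)-\beta|\ge c\min\{1,|x-q|\}.
$$

For $d\ge2$, also $F(q+y)\le\beta+F'(q)y+Cy^2$ for all $y$. As $d\to\infty$, $\sqrt2(|G|-\sqrt d)$ converges in law to $Z$.

**(A7)** Let $P$ be the law of $X$ and $P_n$ the empirical measure. For a countable class of sets $Q$ with VC dimension at most $V$ and $P(Q)\le\sigma\le1$,

$$
\mathrm E\sup_Q|P_n(Q)-P(Q)|\le C\sqrt{\frac{\sigma V\log(e/\sigma)}n}+C\,\frac{V\log(e/\sigma)}n,
$$

see [6, Cor. 5.1].

### A.2. Three lemmas on centroid bodies

Let $X\in\mathcal L_d$. For a unit vector $\theta$ we have $\nabla h(\theta)=\kappa\mathrm E[X\operatorname{sign}\langle\theta,X\rangle]$. For a seminorm $k$ on $\mathbb R^d$, define

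$$
b(\theta)=|\nabla h(\theta)-\theta|,\qquad m(\theta)=\mathrm E\operatorname{sign}\langle\theta,X\rangle,\qquad U_k(\theta)=\inf_{v\perp\theta}k(\theta+v).
$$

A point $x\ne0$ lies in the convex set with support function $k$ if and only if $|x|\le U_k(\hat x)$.

**Lemma 1.** *The functions $h,b,m$ are $C$-Lipschitz on the unit sphere. If $k$ is a seminorm and $k-h$ is $\eta$-Lipschitz on $\mathbb R^d$, then*

$$
0\le k(\theta)-U_k(\theta)\le C\,(b(\theta)+\eta)^2.
$$

*Proof.* Since $h(u)\le\kappa|u|$, the norm $h$ is Lipschitz. Given unit vectors $\theta,\theta',w$, project $X$ onto their span. The radial density bound in (A1) gives

$$
\mathrm E\big[(1+|\langle w,X\rangle|)\,\mathbf 1\{\langle\theta,X\rangle\langle\theta',X\rangle<0\}\big]\le C|\theta-\theta'|.
$$

Hence $\nabla h$, $b$ and $m$ are Lipschitz on the sphere.

For $0\ne v\perp\theta$, put $Y_1=\langle\theta,X\rangle$ and $Y_2=\langle\hat v,X\rangle$. Then

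$$
h(\theta+v)-h(\theta)-\langle\nabla h(\theta),v\rangle=2\kappa\,\mathrm E\Big[\big|Y_1+|v|Y_2\big|\,\mathbf 1\{Y_1(Y_1+|v|Y_2)<0\}\Big].
$$

By (A1), the density of $(Y_1,Y_2)$ is at least $c$ on a fixed square $[-2\ell,2\ell]^2$. Restricting the expectation to $-2\ell<Y_2<-\ell$ and $0<Y_1<\ell\min\{|v|,1\}/2$ shows that the right side is at least $c_1|v|\min\{|v|,1\}$. Since $\langle\theta,v\rangle=0$,

$$
k(\theta+v)-k(\theta)\ge c_1|v|\min\{|v|,1\}-(b(\theta)+\eta)|v|.
$$

If $b(\theta)+\eta\le c_1$, this is at least $-(b(\theta)+\eta)^2/(4c_1)$. Otherwise, use $U_k\ge0$ and $k(\theta)\le\kappa+\eta\le C(b(\theta)+\eta)^2$. □

**Lemma 2.** *Let $\Theta$ be uniform on the unit sphere and $s^2=\operatorname{Var}(|X|^2)/d$. If $d$ exceeds an absolute constant, then*

$$
\mathrm E\,b(\Theta)^2+\mathrm E|h(\Theta)-1|\le C(1+s^2)/d.
$$

*Proof.* We have $2d-2\sqrt d\,\mathrm E|X|=\mathrm E(|X|-\sqrt d)^2\le s^2$. Thus $a:=\mathrm Eh(\Theta)=\mathrm E|X|/\mathrm E|G|$ satisfies

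$$
a\ge\mathrm E|X|/\sqrt d,\qquad |a-1|\le C(1+s^2)/d. \tag{8}
$$

Let $X'$ be an independent copy of $X$, and put $\gamma=\langle\hat X,\hat X'\rangle$ and $M=\mathrm E[XX^\top/|X|]$. We use Grothendieck's identity

$$
\mathrm E[\operatorname{sign}\langle\Theta,x\rangle\operatorname{sign}\langle\Theta,y\rangle]=\tfrac2\pi\arcsin\langle\hat x,\hat y\rangle
$$

and the inequality $\gamma\arcsin\gamma\le\gamma^2+\gamma^4$. They give

$$
\mathrm E|\nabla h(\Theta)|^2=\mathrm E\big[|X||X'|\gamma\arcsin\gamma\big]\le\|M\|_{HS}^2+\mathrm E\frac{\langle X,X'\rangle^4}{|X|^3|X'|^3}.
$$

By (A1) and (A2), the last term is at most $(\mathrm E\langle X,X'\rangle^8)^{1/2}\,\mathrm E|X|^{-6}\le C/d$. For unit $w$, Hölder's inequality gives

$$
\left|\langle Mw,w\rangle-\frac1{\sqrt d}\right|\le\frac1{\sqrt d}\,\big\||X|-\sqrt d\big\|_2\,\big\|\langle w,X\rangle^2\big\|_4\,\big\||X|^{-1}\big\|_4\le\frac{Cs}d.
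$$

As $\operatorname{tr}M=\mathrm E|X|$, we obtain

$$
\|M\|_{HS}^2=\big\|M-I/\sqrt d\big\|_{HS}^2+\frac{2\mathrm E|X|}{\sqrt d}-1\le\frac{Cs^2}d+2a-1.
$$

Since $\langle\nabla h(\theta),\theta\rangle=h(\theta)$, it follows that

$$
\mathrm Eb(\Theta)^2=\mathrm E|\nabla h(\Theta)|^2-2a+1\le C(1+s^2)/d.
$$

The tangential gradient of $h$ has norm at most $b$. The Poincaré inequality on the sphere therefore gives $\operatorname{Var}h(\Theta)\le\mathrm Eb(\Theta)^2/(d-1)$. Together with (8), this bounds $\mathrm E|h(\Theta)-1|$. □

**Lemma 3.** *Let $\eta$ be the Lipschitz constant of $h_n-h$ on $\mathbb R^d$. For $n\ge d$ and $p\ge2$, we have $\|\eta\|_p\le Cp^2\sqrt{d/n}$.*

*Proof.* Differentiating and splitting by signs gives

$$
\eta\le4\kappa\sup_{u,w}|(P_n-P)f_{u,w}|,\qquad f_{u,w}(x)=\langle w,x\rangle_+\mathbf 1\{\langle u,x\rangle>0\},
$$

where $u,w$ range over a countable symmetric dense set of unit vectors. For $y_0>0$,

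$$
0\le f_{u,w}(x)-\int_0^{y_0}\mathbf 1\{\langle w,x\rangle>y,\ \langle u,x\rangle>0\}\,dy\le(\langle w,x\rangle-y_0)_+.
$$

Choose $y_0=C\log(en/d)$ so that $\mathrm E(\langle w,X\rangle-y_0)_+\le\sqrt{d/n}$ for all unit $w$. Symmetrization and contraction [17, Th. 4.12] then give

$$
\mathrm E\sup_wP_n(\langle w,\cdot\rangle-y_0)_+\le5\sqrt{d/n}.
$$

The sets in the integral have VC dimension at most $Cd$ and probability at most $Ce^{-cy}$. By (A7), their contribution to $\mathrm E\eta$ is at most

$$
C\int_0^{y_0}\left(\sqrt{(1+y)e^{-cy}d/n}+(1+y)\frac dn\right)dy\le C\sqrt{d/n}.
$$

Hence $\mathrm E\eta\le C\sqrt{d/n}$.

Finally, $h_n-h$ is a sum of independent centred functions with Lipschitz norms at most $\kappa(|X_i|+1)/n$. The Hoffmann-Jørgensen–Talagrand inequality [17, Th. 6.20] gives

$$
\|\eta\|_p\le Cp\Big(\mathrm E\eta+n^{-1}\big\|\max_i(|X_i|+1)\big\|_p\Big).
$$

By (A1), the last norm is at most $Cp\,n^{1/p}\sqrt d\le Cp\sqrt{nd}$. □

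## Appendix B. Mathematical proofs

### B.1. Proof of Proposition 1

By the law of large numbers and convexity, $h_n\to h$ uniformly on the unit sphere almost surely. Since $h$ is a norm, $(1-o(1))\Gamma\subseteq\Gamma_n\subseteq(1+o(1))\Gamma$. By (3) and the central limit theorem, any deterministic levels with $t\to t_\infty\in[0,\infty]$ satisfy

$$
\Pr(0\in\mathrm{ED}_n^{\alpha_n})\to\Pr(G\in t_\infty\Gamma), \tag{9}
$$

where the limit is one if $t_\infty=\infty$. For the level (2), $t_\infty=q$ by (4).

The spherical average of $h$ is $a=\mathrm E|X|/\mathrm E|G|$. By Urysohn's inequality [24], the volume of $\Gamma$ is at most that of a ball of radius $a$. Among sets of a given volume, the centred ball has the largest standard normal probability. This proves (5).

If $X$ is spherically symmetric, then $\Gamma$ is the centred ball of radius $a$, so equality holds. Every isotropic vector has $0<\mathrm E|X|\le\sqrt d$, and spherically symmetric ones attain all these values. Since $\Pr(G\in q\Gamma)>0$, the set of limits is as stated. □

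### B.2. Proof of Proposition 2

For the upper bound we may assume that $d$ is large. The variables $|G|$ and $\hat G$ are independent, so $\mathrm{CP}_\infty(X)=\mathrm EF(qU_h(\Theta))$. Apply Lemma 1 with $k=h$, then Lemma 2 and (A5):

$$
|\mathrm{CP}_\infty(X)-\beta|\le Cq\,\mathrm E|U_h(\Theta)-1|\le Cq\big(\mathrm E|h(\Theta)-1|+\mathrm Eb(\Theta)^2\big)\le C/\sqrt d.
$$

For the lower bounds, consider any subsequence along which $t\to t_\infty$. The case $t_\infty=\infty$ gives error $1-\beta$. Otherwise, by (9), the normal and spherical Laplace distributions have limit coverages $F(t_\infty)$ and $F(at_\infty)$, with $a=\mathrm ER$. By (6),

$$
|t_\infty-q|+|at_\infty-q|\ge(1-a)q\ge c/\sqrt d.
$$

By (A6), one of the two coverages differs from $\beta$ by at least $c/\sqrt d$. This proves (ii), and the case $t_\infty=q$ gives the lower bound in (i). □

### B.3. Proof of the upper bound in Proposition 3

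We may assume that $\delta$ is smaller than a suitable constant. Then $d$ is large and $n\ge d^{3/2}$. Put

$$
\varepsilon=\frac{\psi^2}d+\frac dn,\qquad p=2\log(e/\delta).
$$

We have $\psi/\sqrt n\le\varepsilon$ and $\sqrt d\,\varepsilon\le C\delta\log(e/\delta)$. Also $p\le2+\log d$, so (A2) covers all the negative moments used below.

Let $U=U_{h_n}(\hat W)$, $H=h_n(\hat W)$ and $B=b(\hat W)+\eta$, with $\eta$ as in Lemma 3. By (3) and Lemma 1,

$$
\mathrm{CP}_n(X)=\Pr(|W|\le tU),\qquad |U-H|\le CB^2. \tag{10}
$$

We will apply (7) to $f=b(\hat W)$ and $f=H$, which are locally Lipschitz functions of the sample away from $\{W=0\}$. To justify this, multiply $f$ by $\min\{1,(|W|/\tau-1)_+\}$ and let $\tau\downarrow0$. The additional gradient is at most $2|f||W|^{-1}\mathbf 1\{|W|\le2\tau\}$, which tends to zero in $L^p$.

*Step 1: the size of $B$.* Under the coupling in (A4),

$$
\mathrm E|\hat W-\hat G|\le2\,\mathrm E\frac{|W-G|}{|G|}\le\frac{C\psi}{\sqrt n}. \tag{11}
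$$

Lemmas 1 and 2, with $s^2\le4\psi^2$, then give $\mathrm Eb(\hat W)\le C\psi/\sqrt d$. The gradient of $b(\hat W)$ with respect to the sample has norm at most $C/|W|$. By (7), (A2) and Lemma 3,

$$
\|B\|_{2p}\le Cp\psi/\sqrt d+Cp^2\sqrt{d/n}\le Cp^2\sqrt\varepsilon. \tag{12}
$$

*Step 2: concentration of $H$.* Almost surely,

$$
\nabla_{X_i}H=\frac\kappa n\operatorname{sign}\langle\hat W,X_i\rangle\,\hat W+\frac{(I-\hat W\hat W^\top)\nabla h_n(\hat W)}{\sqrt n\,|W|}.
$$

The last numerator has norm at most $B$. The full gradient therefore has norm at most $\kappa/\sqrt n+B/|W|$. By (7) and (12),

$$
\|H-\mathrm EH\|_p\le Cp\psi\big(n^{-1/2}+p^2\sqrt{\varepsilon/d}\big)\le Cp^3\varepsilon. \tag{13}
$$

*Step 3: the mean of $H$.* Let $S=\sum_iX_i$, $S'=S-X_n$, $W'=S'/\sqrt{n-1}$ and $Y=\langle\hat W',X_n\rangle$. By exchangeability,

$$
\mathrm EH=\kappa\,\mathrm E\left[|J|\,\frac{|S'|}{|S|}\right],\qquad J=Y+\frac{|X_n|^2}{|S'|}.
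$$

By (A1) and (A2), $\|J\|_2\le C$ and

$$
\left\|\frac{|S'|}{|S|}-1\right\|_2\le\left\|\frac{|X_n|}{|S|}\right\|_2\le\frac C{\sqrt n}.
$$

By (A3), replacing $|X_n|^2$ with $d$ changes $J$ by at most $C\psi/\sqrt n$ in $L^1$. Hence

$$
\mathrm EH=\kappa\,\mathrm E\big|Y+d/|S'|\big|+O(\varepsilon).
$$

Given $S'$, the density of $Y$ is at most $C$. The function $y\mapsto\mathrm E[\,|Y+y|\mid S']$ thus has a $C$-Lipschitz derivative, equal to $m(\hat W')$ at zero. Since $\mathrm E(d/|S'|)^2\le Cd/n$,

$$
\mathrm EH=\mathrm Eh(\hat W')+\frac{\kappa d}{\sqrt{n-1}}\,\mathrm E\frac{m(\hat W')}{|W'|}+O(\varepsilon).
$$

The first term is $1+O(\varepsilon)$, by Lemma 2 and (11) applied to $W'$. For the second, $m$ is odd, so $\mathrm E[m(\hat G)/|G|]=0$. Coupling $W'$ with $G$ and using Lemma 1,

$$
\left|\mathrm E\frac{m(\hat W')}{|W'|}\right|\le C\,\mathrm E\frac{|W'-G|}{|W'||G|}\le\frac{C\psi}{\sqrt{nd}}.
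$$

The second term is therefore $O(\psi\sqrt d/n)=O(\varepsilon)$, and $|\mathrm EH-1|\le C\varepsilon$. With (10), (12) and (13), this gives

$$
\|U-1\|_p\le Cp^4\varepsilon. \tag{14}
$$

*Step 4: the law of $|W|$.* Put $V=(|W|^2-d)/\sqrt{2d}$, and let $f$ be smooth with $|f|,|f'|\le1$. The identity in (A4), with $\varphi(W)=Wf(V)$, gives

$$
\mathrm E[Vf(V)-f'(V)]=\mathrm E\left[\frac{\operatorname{tr}(T-I)}{\sqrt{2d}}f(V)+\frac{\langle(T-I)W,W\rangle+|W|^2-d}{d}f'(V)\right].
$$

By the Cauchy–Schwarz inequality, its absolute value is at most $C\psi(\sqrt{d/n}+d^{-1/2})\le C\sqrt d\,\varepsilon$. By Stein's method [21, Ch. 3], this bounds the Kolmogorov distance between $V$ and $Z$. The same bound holds with $G$ in place of $W$, so

$$
\sup_x|\Pr(|W|\le x)-F(x)|\le C\sqrt d\,\varepsilon. \tag{15}
$$

By Markov's inequality, $|U-1|\le e\|U-1\|_p$ outside an event of probability at most $e^{-p}$. Combining (4), (10), (14), (15) and $F'\le C$, we obtain

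$$
|\mathrm{CP}_n(X)-\beta|\le e^{-p}+Cp^4\sqrt d\,\varepsilon\le C\delta\log^5(e/\delta).\qquad\square
$$

### B.4. Proof of the lower bound in Proposition 3

*Step 1: a bound for normal scale mixtures.* Let $X_i=R_iG_i$ as in Section 4.1. Let $\mathbf G$ be the $n\times d$ matrix with rows $G_i$, and put

$$
\mathbf R=(R_1,\dots,R_n),\qquad\omega=\mathbf R/|\mathbf R|,\qquad\Pi=I-\omega\omega^\top,\qquad\chi=|\mathbf G^\top\omega|.
$$

Then $\sum_iX_i=|\mathbf R|\chi\hat W$. Given $\mathbf R$, the vector $\mathbf G^\top\omega$ is standard normal and independent of $\Pi\mathbf G$.

Complete $\hat W$ measurably to an orthonormal basis. In this basis, $\mathbf G$ has first column $\chi\omega+\xi$, and its other columns form an $n\times(d-1)$ matrix $A$. Given $\mathbf R$, the vector $\xi$ and the columns of $A$ are independent $N(0,\Pi)$ vectors. The variable $\chi$ has cdf $F$ and is independent of $(\mathbf R,\xi,A)$.

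Taking $u=(1,v)$ in (1) shows that coverage implies $\chi\le\rho\Lambda(\chi)$, where

$$
\Lambda(x)=\min_{|v|\le1}\sum_i\omega_i\,\big|x\omega_i+\xi_i+(Av)_i\big|.
$$

The function $\Lambda$ is 1-Lipschitz. With $D=\rho\Lambda(q)-q$, coverage thus implies $\chi-q-\rho|\chi-q|\le D$. The inverse of the increasing function $y\mapsto y-\rho|y|$ is

$$
g(y)=\frac y{1+\rho}+\frac{2\rho}{1-\rho^2}\,y_+.
$$

Since $D$ is independent of $\chi$,

$$
\mathrm{CP}_n(X)\le\mathrm EF\big(q+g(D)\big). \tag{16}
$$

*Step 2: the case $n\ge Ld^2$, for a large constant $L$.* Take the spherical Laplace distribution and let $a=\mathrm ER$. Choosing $v=0$ gives

$$
\Lambda(q)\le\Lambda_0:=\sum_i\omega_i|q\omega_i+\xi_i|.
$$

This is a 1-Lipschitz function of $\xi$, so its variance given $\mathbf R$ is at most one. By (2), (4) and Jensen's inequality, $\rho\le\kappa q/\sqrt n$ and

$$
\mathrm E[\rho\Lambda_0\mid\mathbf R]\le\frac q{\sqrt n}\sum_i\left(\omega_i+\frac{q^2\omega_i^3}2\right).
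$$

The $R_i^2$ are independent gamma variables with a common scale, so $\omega$ is independent of $|\mathbf R|$. Hence $\mathrm E\omega_i^3=\mathrm ER^3/\mathrm E|\mathbf R|^3\le Cn^{-3/2}$. Moreover, since $n^{-1/2}\sum_i\omega_i\le1$,

$$
\mathrm E\Big|\frac1{\sqrt n}\sum_i\omega_i-a\Big|\le\mathrm E\Big|\frac{|\mathbf R|}{\sqrt n}-1\Big|+\mathrm E\Big|\frac1n\sum_iR_i-a\Big|\le\frac C{\sqrt n}.
$$

Consequently $D\le-q(1-a)+Q$ for a random variable $Q\ge0$ with

$$
\mathrm EQ\le C\big(\sqrt{d/n}+d^{3/2}/n\big)\le C/\sqrt{Ld}.
$$

For large $L$ we have $\rho\le1/2$, so $g$ is 2-Lipschitz. By (6), (16) and (A6),

$$
\mathrm{CP}_n(X)\le F\big(q-q(1-a)/2\big)+\frac C{\sqrt{Ld}}\le\beta-\frac c{\sqrt d}+\frac C{\sqrt{Ld}}.
$$

Fix $L\ge1$ so that the last term is at most half of the preceding one. Since $\delta\le2/\sqrt d$ here, the bound follows.

*Step 3: the case $n<Ld^2$.* Take $X=G$. By choosing $n_0$ large, we may assume that $d$ is large. Since $d^{-1/2}\le Ld^{3/2}/n$, it suffices to prove

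$$
\mathrm{CP}_n(G)\le\beta-c\min\{1,d^{3/2}/n\}. \tag{17}
$$

If $n\le d$, then almost surely some $u$ has $\langle u,X_i\rangle=1$ for all $i$, and the coverage is zero by (1). Assume now $n>d$. Then $r\le2$, and $\rho$ is of order $\sqrt{d/n}$ and bounded away from one.

Here $\omega_i=n^{-1/2}$. With $z_i=r+\xi_i$,

$$
\Lambda(q)=\frac1{\sqrt n}\min_{|v|\le1}\sum_i|z_i+(Av)_i|.
$$

This is a $\sqrt2$-Lipschitz function of $(\xi,A)$. The Gaussian Poincaré inequality gives

$$
\operatorname{Var}D\le2\rho^2\le Cd/n. \tag{18}
$$

To bound $\mathrm ED$, we choose a particular $v$. Put $\sigma_i=\operatorname{sign}z_i$, and write $\Pi\sigma=|\Pi\sigma|\nu$ with a unit vector $\nu\perp\omega$ depending only on $\xi$. The vector $y=A^\top\nu$ is standard normal in $\mathbb R^{d-1}$ and independent of $\xi$. For $0<\tau\le1$, take $v=-\tau|\Pi\sigma|\hat y/\sqrt n$, so that $|v|\le\tau$.

Given $(\xi,y)$, the vector $Av$ is normal with mean $-\tau|y|\Pi\sigma/\sqrt n$ and covariance matrix at most $\tau^2I$. By Jensen's inequality,

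$$
\mathrm E\Lambda(q)\le\frac1{\sqrt n}\sum_i\mathrm E|z_i+w_i|,\qquad w=-\frac{\tau|y|}{\sqrt n}\Pi\sigma+\tau\zeta,
$$

where $\zeta$ is an independent standard normal vector in $\mathbb R^n$. Put $\bar w_i=\tau(2|y|/\sqrt n+|\zeta_i|)$, so that $|w_i|\le\bar w_i$. Then

$$
|z_i+w_i|\le|z_i|+\sigma_iw_i+2\bar w_i\mathbf 1\{|z_i|\le\bar w_i\}.
$$

We bound the expectations of the three terms in turn. First, $\mathrm E|z_i|\le\mathrm E|Z+r|$. Second, $z_1-z_2\sim N(0,2)$ is independent of $z_1+z_2$, whose second moment is bounded. Therefore

$$
\mathrm E|\Pi\sigma|^2=2(n-1)\Pr(|z_1-z_2|>|z_1+z_2|)\ge cn,
$$

and $n^{-1}\mathrm E\langle\sigma,w\rangle\le-c\tau\sqrt{d/n}$. Third, $z_i$ has density at most one and is independent of $\bar w_i$, so the last term has mean at most $4\mathrm E\bar w_i^2\le36\tau^2$. Altogether,

$$
\mathrm E\Lambda(q)\le\sqrt n\left(\mathrm E|Z+r|-c\tau\sqrt{d/n}+36\tau^2\right).
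$$

Take $\tau$ to be a small multiple of $\sqrt{d/n}$. By (2), $\rho\sqrt n\,\mathrm E|Z+r|=q$. Hence, for some constant $c_2>0$,

$$
\mathrm ED\le-\lambda,\qquad\lambda=c_2d^{3/2}/n.
$$

Let $N=D-\mathrm ED$. By (16), $\mathrm{CP}_n(G)\le\mathrm EF(q+g(N-\lambda))$. By (18),

$$
\mathrm Eg(N-\lambda)\le-\frac\lambda2+C\rho\,\mathrm E|N|\le-\frac\lambda2+\frac{Cd}n,\qquad \mathrm Eg(N-\lambda)^2\le C\Big(\lambda^2+\frac dn\Big).
$$

The second-order bound in (A6), with $c\le F'(q)\le C$, yields

$$
\mathrm{CP}_n(G)\le\beta-c\lambda+C\lambda^2+C\lambda/\sqrt d.
$$

This proves (17) when $d$ is large and $\lambda$ is at most a small constant $\lambda_0$.

If $\lambda>\lambda_0$, Chebyshev's inequality gives $\Pr(N>\lambda/2)\le C/(\lambda_0\sqrt d)$. For large $d$, we conclude that

$$
\mathrm{CP}_n(G)\le F(q-\lambda_0/4)+\frac C{\lambda_0\sqrt d}\le\beta-c,
$$

which proves (17) in the remaining case. □

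## References

[1] M. Anttila, K. Ball, I. Perissinaki, The central limit problem for convex bodies, Trans. Amer. Math. Soc. 355 (2003) 4723–4735.

[2] S.G. Bobkov, G.P. Chistyakov, F. Götze, Normal approximation for weighted sums under a second-order correlation condition, Ann. Probab. 48 (2020) 1202–1219.

[3] S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou, Geometry of Isotropic Convex Bodies, American Mathematical Society, 2014.

[4] I. Cascos, M. Ochoa, Expectile depth: Theory and computation for bivariate datasets, J. Multivariate Anal. 184 (2021) 104757.

[5] S.X. Chen, L. Peng, Y.-L. Qin, Effects of data dimension on empirical likelihood, Biometrika 96 (2009) 711–722.

[6] V. Chernozhukov, D. Chetverikov, K. Kato, Gaussian approximation of suprema of empirical processes, Ann. Statist. 42 (2014) 1564–1597.

[7] T.A. Courtade, M. Fathi, A. Pananjady, Existence of Stein kernels under a spectral gap, and discrepancy bounds, Ann. Inst. Henri Poincaré Probab. Stat. 55 (2019) 777–790.

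[8] A. Daouia, D. Paindaveine, From halfspace M-depth to multiple-output expectile regression, 2019, arXiv:1905.12718.

[9] P. Eilers, Expectile contours and data depth, in: Proceedings of the 25th International Workshop on Statistical Modelling, 2010, pp. 167–172.

[10] E. Giorgi, A.J. McNeil, On the computation of multivariate scenario sets for the skew-t and generalized hyperbolic families, Comput. Statist. Data Anal. 100 (2016) 205–220.

[11] Y. He, B. Meng, Z. Zeng, G. Xu, On the phase transition of Wilks' phenomenon, Biometrika 108 (2021) 741–748.

[12] N.L. Hjort, I.W. McKeague, I. Van Keilegom, Extending the scope of empirical likelihood, Ann. Statist. 37 (2009) 1079–1111.

[13] A.K.H. Kim, R.J. Samworth, Global rates of convergence in log-concave density estimation, Ann. Statist. 44 (2016) 2756–2779.

[14] B. Klartag, A central limit theorem for convex sets, Invent. Math. 168 (2007) 91–131.

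[15] B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, Ars Inven. Anal. (2023), Paper No. 4.

[16] B. Klartag, J. Lehec, Thin-shell bounds via parallel coupling, 2025, arXiv:2507.15495.

[17] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[18] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307–358.

[19] I. Molchanov, R. Turin, Convex bodies generated by sublinear expectations of random vectors, 2021, arXiv:2006.02186.

[20] W. Newey, J. Powell, Asymmetric least squares estimation and testing, Econometrica 55 (1987) 819–847.

[21] I. Nourdin, G. Peccati, Normal Approximations with Malliavin Calculus, Cambridge University Press, 2012.

[22] G. Paouris, Small ball probability estimates for log-concave measures, Trans. Amer. Math. Soc. 364 (2012) 287–308.

[23] S. Portnoy, Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity, Ann. Statist. 16 (1988) 356–366.

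[24] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, second ed., Cambridge University Press, 2014.
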